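# Robust Mean-Variance Games in a Black–Scholes Market: An Exponentially Wide Gap without Open-loop Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Pun and Wong formulated robust time-inconsistent control as a stochastic differential game. They asked how fast the weight $\xi$ of the ambiguity penalty must grow with the risk tolerance $\mu$ for the mean and variance of equilibrium wealth to diverge, and their computations suggested a quadratic rate. We study this question for one risky asset with constant Sharpe ratio $B>0$, a constant interest rate $A\ge0$, and any fixed horizon. For open-loop equilibria with state-dependent ambiguity aversion, the rate is $\bar\xi=\Theta\mu^{4-2A/B^2}e^{2\mu}$, with an explicit constant $\Theta$. For each $\varepsilon\in(0,1)$ and all large $\mu$, no admissible equilibrium exists when $\xi$ lies between an explicit constant and $(1-\varepsilon)\bar\xi$. Above $(1+\varepsilon)\bar\xi$ there is exactly one, and it is asymptotically the non-robust equilibrium. Among proportional strategies, the same holds for control-dependent ambiguity aversion, with other constants. For proportional closed-loop equilibria with state-dependent ambiguity aversion, the mean can diverge only if $|\xi-\mu^2|\le e^{-(1-o(1))\mu}$. This condition is also sufficient when $\xi\ge\mu^2$.

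**Keywords:** Robust mean-variance analysis, time inconsistency, stochastic differential game, non-existence of equilibrium, sharp threshold

**Mathematics Subject Classification:** 91A15, 49N90, 91G10

## 1 Introduction

The mean-variance (MV) criterion violates Bellman's principle, so an investor who cannot commit plays a game against her later selves [2]. When risk tolerance is proportional to wealth, this game has a closed-loop equilibrium [3] and a different open-loop equilibrium [9, 10]. An investor who also distrusts her model faces a further opponent, who distorts the drift and pays a penalty for doing so [1, 11]. The two conflicts were combined in [12, 5, 6] under a preference ordering, meaning that the adversary reacts to the investor's action.

Han, Pun and Wong [7] removed this ordering and obtained a stochastic differential game with symmetric players. They derived sufficient conditions for an equilibrium. They then constructed equilibria under state-dependent ambiguity aversion (SDAA) and control-dependent ambiguity aversion (CDAA), subject to inequalities that they verified for short horizons.

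Their economic conclusions concern large risk tolerance $\mu$ on a fixed horizon, where those inequalities have not been verified. Without ambiguity, the mean and variance of open-loop equilibrium wealth diverge as $\mu\to\infty$. Section 5.3 of [7] asks at what rate the penalty weight $\xi$ should grow to preserve this behavior, and proposes $\xi=a\mu^2$ on numerical grounds. We know of no analytical answer.

In this paper, we treat a Black–Scholes market with one risky asset, Sharpe ratio $B>0$, interest rate $A\ge0$, and an arbitrary fixed horizon. We cover the three formulations compared in [7].

- **Open-loop, SDAA.** There are explicit thresholds $\underline\xi$ and $\bar\xi=\Theta\mu^{4-2A/B^2}e^{2\mu}$, where $\underline\xi$ and $\Theta$ do not depend on $\mu$. For large $\mu$, an equilibrium exists below $\underline\xi$ and above $\bar\xi$, and none exists in between, up to factors $1+o(1)$ at the endpoints. Non-existence covers all admissible controls.
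- **Open-loop, CDAA.** The same holds, with other constants, among proportional pairs. These are the pairs whose investment proportion and drift distortion are deterministic, as in the examples of [7].
- **Closed-loop, SDAA.** Among proportional pairs, the mean can diverge only if $\xi$ is within $e^{-(1-o(1))\mu}$ of $\mu^2$. The exponent is sharp.

Mathematically speaking, the gap comes from the investor's second-order condition. That condition caps the entropy of the equilibrium distortion. Above $\underline\xi$, the cap prevents the adversary from cancelling the risk premium. A differential inequality then shows that the remaining premium creates a variance exponential in $\mu$. The adversary's response to this variance breaks the cap unless $\xi$ is exponentially large too. This inequality (Lemma 3.2) is the main new tool.

The reduction to ordinary differential equations (ODEs) adapts known methods. We use spike variations and Lebesgue differentiation as in [9, 10], second-order equilibrium conditions as in [14], and a smallness argument for quadratic backward equations in the spirit of [13].

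Thresholds for solvability are familiar in robust control, where a problem breaks down once the penalty is too small [8]. For a time-inconsistent problem with smooth ambiguity and learning, Guan, Guo and Xia [4] find a single threshold for the existence of affine equilibria. In our setting, the set of penalty weights that support an equilibrium is disconnected. Economically, a very risk-tolerant investor in an open-loop equilibrium either expects almost the risk-free return or behaves almost as if there were no ambiguity.

Section 2 states the problem. Section 3 gives necessary conditions and a non-asymptotic lower bound. Section 4 presents the sharp thresholds, and Section 5 applies them to the parameters of [7]. Section 6 concludes. The proofs are in Appendix A.

## 2 Problem Formulation

Fix $T>0$, $A\ge0$, $B>0$ and $x_0>0$. Let $W^{\mathbb P}$ be a one-dimensional Brownian motion with completed filtration $(\mathcal F_t)$. Deterministic functions are written in the time to maturity $\tau=T-t$, and a prime denotes $d/d\tau$. A time subscript always refers to calendar time. We set
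$$\rho(\tau)=e^{-A\tau},\qquad \ell(\tau)=B^2\int_0^\tau\rho,\qquad \kappa=A/B^2,$$
so that $\rho=1-\kappa\ell$.

### 2.1 The Models and the Controls

Wealth follows
$$dX_t=(AX_t+Bu_t)\,dt+u_t\,dW^{\mathbb P}_t,\qquad X_0=x_0 .$$
A progressively measurable pair $(h,u)$ is *admissible* if $h$ is bounded and $\mathbb E^{\mathbb P}\int_0^Tu_t^4\,dt<\infty$. We identify pairs that agree $dt\otimes d\mathbb P$-a.e. The distortion $h$ defines a measure $\mathbb Q^h$ under which $dW=dW^{\mathbb P}-h\,dt$ is a Brownian motion.

In [7], the moment condition is imposed under the alternative measures too. Our larger class only strengthens the non-existence results, and the equilibria that we construct have all moments under every $\mathbb Q^h$.

For $\mu>0$, the investor minimizes and the adversary maximizes
$$J(t;u,h)=\frac12\mathrm{Var}^h_t[X_T]-\mu X_t\,\mathbb E^h_t[X_T]-\frac12\mathbb E^h_t\int_t^T\Phi_sh_s^2\,ds,\qquad \Phi=\xi_1X^2+\xi_2u^2 .$$
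SDAA is the case $(\xi_1,\xi_2)=(\xi,0)$ and CDAA is the case $(\xi_1,\xi_2)=(0,\xi)$, with $\xi>0$. A larger $\xi$ means weaker ambiguity aversion.

**Definition 2.1** ([7, Definition 2.4]). An admissible pair is an *open-loop equilibrium* if, for every $t\in[0,T)$, $\eta\in L^\infty(\mathcal F_t)$ and $v\in L^4(\mathcal F_t)$, almost surely
$$\limsup_{\varepsilon\downarrow0}\frac{J(t;u,h+\eta\mathbf 1_{[t,t+\varepsilon)})-J(t;u,h)}{\varepsilon}\le0\le\liminf_{\varepsilon\downarrow0}\frac{J(t;u+v\mathbf 1_{[t,t+\varepsilon)},h)-J(t;u,h)}{\varepsilon}.$$

As in [7], returns are evaluated under the equilibrium measure. We write
$$\mathcal R=\frac{\mathbb E^h[X_T]}{x_0e^{AT}},$$
so that $\mathcal R=1$ is the risk-free return.

### 2.2 Proportional Pairs and Closed-loop Equilibria

A pair is *proportional* if $u_t=\alpha(T-t)X_t$ and $h_t=h(T-t)$ for bounded measurable functions $\alpha$ and $h$. Put
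$$g=B+h,\qquad q_i=\xi_i\rho^2h^2,\qquad \hat X=X/\rho .$$
For a proportional pair, define $(m,n,k)$ by $m(0)=n(0)=k(0)=1$ and
$$m'=g\alpha m,\qquad n'=-\frac{q_1}{m},\qquad k'=\alpha^2k-\frac{q_1+q_2\alpha^2}{m^2}. \tag{2.1}$$
Itô's lemma gives
$$\mathbb E^h_t[X_T]=m\hat X_t,\quad \mathbb E^h_t\Big[X_T-\int_t^Tq_1\hat X\,ds\Big]=mn\hat X_t,\quad \mathbb E^h_t\Big[X_T^2-\int_t^T\Phi h^2ds\Big]=m^2k\hat X_t^2. \tag{2.2}$$
In particular, $\mathcal R=m(T)$. Since $X_T$ is lognormal,
$$\mathrm{Var}^h[X_T]=(\mathbb E^h[X_T])^2\big(e^{\int_0^T\alpha^2}-1\big). \tag{2.3}$$
We also use
$$E=m^2(k-1)-\mu\rho m,\qquad \delta=m(1-n)+\mu\rho,\qquad S=mn-q_2 .$$

In the closed-loop formulation, which we consider under SDAA, later selves apply their feedback rule to the perturbed wealth. Let $(\alpha,h)$ be continuous, and replace it by constants $(a,\eta)$ on $[t,t+\varepsilon)$. By (2.1)–(2.2), the objective changes by $\varepsilon\hat X_t^2[\mathcal H(a,\eta)-\mathcal H(\alpha,h)]+o(\varepsilon)$, where
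$$\mathcal H(a,\eta)=E(B+\eta)a+\tfrac12m^2ka^2-\tfrac12\xi\rho^2\eta^2 .$$
The closed-loop concept with preference ordering ([5], [7, Section 2.2]) therefore takes the following form for proportional pairs and perturbations.

**Definition 2.2.** A continuous pair $(\alpha,h)$ is a *proportional closed-loop equilibrium* if, at every $\tau\in[0,T]$, $h$ maximizes $\mathcal H(\alpha,\cdot)$ and $\alpha$ minimizes $\max_\eta\mathcal H(\cdot,\eta)$. We allow $\xi=\infty$, meaning $\eta=h=0$ and $q_1=0$. This is the non-robust problem of [3].

## 3 Necessary Conditions

We first show that the sufficient conditions of [7] are necessary in our setting.

**Lemma 3.1.** *A proportional open-loop equilibrium satisfies, for a.e. $\tau\in[0,T]$,*
$$S\alpha=\delta g,\qquad \rho^2(\xi_1+\xi_2\alpha^2)h=E\alpha, \tag{3.1}$$
$$q_2(\tau)+\int_0^\tau q_1\le1. \tag{3.2}$$
*Conversely, a continuous pair $(\alpha,h)$ satisfying (3.1)–(3.2) is an open-loop equilibrium.*

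Condition (3.2) is the investor's second-order condition. Under SDAA with $A=0$, it says that the relative entropy of $\mathbb Q^h$ with respect to $\mathbb P$ is at most $1/(2\xi)$. Under SDAA, (3.1) is equivalent to
$$\mathcal D\alpha=B\delta,\qquad h=\frac{E\alpha}{\xi\rho^2},\qquad\text{where }\ \mathcal D=mn-\frac{\delta E}{\xi\rho^2}. \tag{3.3}$$

The function $E$ measures the adversary's incentive to distort the drift. The next lemma shows that an expected excess return makes this incentive exponentially large. Define
$$I(\tau)=\mu\int_0^\tau\rho\,\frac{m'}{m^2}.$$

**Lemma 3.2.** *Let $(\alpha,h)$ be locally bounded on $[0,\tau_1)$, where $\tau_1\le T$, and satisfy (3.1)–(3.2) a.e. there. Then the following hold on $[0,\tau_1)$.*

1. *$0\le n\le1$, and a.e. $0\le S\le m$, $m'\ge\mu\rho g^2$ and $\alpha^2\ge I'$.*
2. *$k\ge e^I-1$ and $E\ge m^2(e^I-\mu-2)$.*
3. *Under SDAA, if $h$ is bounded, then $\alpha$, $m$ and $k$ are bounded, $\inf n>0$ and $\inf\mathcal D>0$.*

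Under SDAA, allowing random or path-dependent controls produces no further equilibria.

**Proposition 3.3.** *Under SDAA, there is at most one open-loop equilibrium, and it is proportional.*

Define the lower threshold by
$$\underline\xi=\Big(B^2\int_0^T\rho^2\Big)^{-1}\ \text{ under SDAA},\qquad \underline\xi=B^{-2}\ \text{ under CDAA}.$$

**Theorem 3.4.** *Let $\mu,\xi>0$ be arbitrary, and write $\mathcal I=\mu e^{-AT}(1-1/\mathcal R)$. Under SDAA, every open-loop equilibrium satisfies*
$$\mathcal R\ge1+\mu\big(\underline\xi^{-1/2}-\xi^{-1/2}\big)_+^2,\qquad e^{\mathcal I}\le\max\{2\mu+4,\ 5\sqrt\xi\}. \tag{3.4}$$
*Under CDAA, every proportional open-loop equilibrium satisfies*
$$\mathcal R\ge1+\mu\int_0^T\big(B\rho-\xi^{-1/2}\big)_+^2,\qquad (\mathcal R-1)\big(e^{\mathcal I}-\mu-2\big)\le\mu\big(1+B\sqrt\xi\big). \tag{3.5}$$

In each case, the first inequality forces an excess return once $\xi>\underline\xi$. For large $\mu$, the second permits an excess return of fixed size only if $\xi$ is exponential in $\mu$.

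## 4 Sharp Thresholds

### 4.1 Open-loop equilibria

Without ambiguity, the open-loop equilibrium of [9] is given by
$$m_0=1+\mu\ell,\qquad \alpha_0=\frac{B\mu\rho}{m_0}.$$
Since $\alpha_0^2=\mu\rho\,m_0'/m_0^2$ and $\mu\rho=\mu+\kappa-\kappa m_0$, we have
$$I_0(\tau):=\int_0^\tau\alpha_0^2=(\mu+\kappa)\Big(1-\frac1{m_0}\Big)-\kappa\log m_0 . \tag{4.1}$$
Hence, as $\mu\to\infty$, locally uniformly on $(0,T]$,
$$m_0^2e^{I_0}\sim\Lambda\psi,\qquad\text{where }\ \Lambda=\mu^{2-\kappa}e^\mu,\quad \psi=\ell^{2-\kappa}e^{\kappa-1/\ell}. \tag{4.2}$$
Define the upper threshold by
$$\bar\xi=\Theta\Lambda^2=\Theta\,\mu^{4-2A/B^2}e^{2\mu},\qquad
\Theta=\begin{cases}\displaystyle B^2\int_0^T(\psi/\ell)^2&\text{under SDAA},\\[2ex]\displaystyle \Big(\frac{\psi(T)\ell(T)}{B\rho(T)^2}\Big)^2&\text{under CDAA}.\end{cases}$$

**Theorem 4.1.** *Consider all open-loop equilibria under SDAA, or all proportional open-loop equilibria under CDAA. For every $\varepsilon\in(0,1)$ there is $\mu_0=\mu_0(\varepsilon,A,B,T)$ such that the following hold for $\mu\ge\mu_0$.*

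1. *If $\xi\le\underline\xi$, an equilibrium exists. If $\xi\le(1+\varepsilon)\underline\xi$, every equilibrium has $1\le\mathcal R\le1+\varepsilon$.*
2. *If $(1+\varepsilon)\underline\xi\le\xi\le(1-\varepsilon)\bar\xi$, no equilibrium exists.*
3. *If $\xi\ge(1+\varepsilon)\bar\xi$, exactly one equilibrium exists. Uniformly in $\tau$ and $\xi$,*
$$\alpha=\alpha_0\big(1+O(1/\mu)\big),\qquad h=O(1/\Lambda).$$
*The mean and variance of $X_T$ equal their non-robust values times $1+O(1/\mu)$.*

Thus $\mathcal R\to\infty$ along a sequence of these equilibria forces $\liminf\xi/\bar\xi\ge1$. Conversely, $\xi\ge(1+\varepsilon)\bar\xi$ makes both the mean and the variance diverge. This determines the open-loop rate sought in [7], including its constant.

### 4.2 Closed-loop equilibria

Write
$$b=-\frac Em=\mu\rho-m(k-1),\qquad p=\frac{b^2}{\xi\rho^2}.$$
Then $\max_\eta\mathcal H(a,\eta)=-Bbm\,a+\frac12m^2(k+p)a^2$. The coefficients $b$ and $k+p$ cannot vanish together, since that would give $k=0$ and then $b=\mu\rho+m>0$. Hence Definition 2.2 is equivalent to $k+p>0$ together with
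$$\alpha=\frac{Bb}{m(k+p)},\qquad g=\frac{Bk}{k+p},\qquad m'=\frac{B^2kb}{(k+p)^2},\qquad k'=\alpha^2(k-p). \tag{4.3}$$
For $\xi=\infty$, this is the integral equation of [3], recalled in [7, (5.4)].

At the single value $\xi=\mu^2$, the system has the explicit solution
$$k=p=1,\qquad h=-\frac B2,\qquad m=1+\frac{\mu\ell}{4}. \tag{4.4}$$
Here the adversary removes exactly half of the risk premium, and the mean grows linearly in $\mu$. The next theorem shows that divergence survives only exponentially small changes of $\xi$.

**Theorem 4.2.** *Assume SDAA. Let $\mu\to\infty$ along a sequence, with $\xi=\xi(\mu)\in(0,\infty]$.*

1. *If there are proportional closed-loop equilibria with $\mathcal R\to\infty$, then*
$$\limsup_{\mu\to\infty}\frac1\mu\log|\xi-\mu^2|\le-1. \tag{4.5}$$
2. *If $\xi\ge\mu^2$, there is exactly one proportional closed-loop equilibrium. If (4.5) also holds, the mean and variance of $X_T$ both diverge.*

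## 5 Discussion: Relations between Risk and Ambiguity Aversions

**Fixed ambiguity aversion.** The benchmark of [7] is $A=0.02$, $B=0.375$, $T=1$. It gives $\underline\xi\approx7.25$ under SDAA and $\underline\xi\approx7.11$ under CDAA. The value $\xi=10$ used in [7, Section 5.1] therefore lies in the gap for all large $\mu$.

The open-loop limit $(h,u)=(-B,0)$ in [7, Corollary 5.1] is derived from the first-order conditions. For $\xi>\underline\xi$ it violates (3.2), and it is not a limit of equilibria.

**Moderate parameters.** Take the benchmark under SDAA, with $\mu\ge20$ and $\xi\ge20$, and suppose that an equilibrium exists. Since $\underline\xi^{-1/2}>0.3712$, (3.4) gives $\mathcal R>1.43$ and $\mathcal I>0.29\mu$, and hence $\sqrt\xi>66$. A second use of (3.4) gives $\mathcal R>3.5$ and $\mathcal I>0.7\mu$. Thus no open-loop equilibrium exists when
$$\mu\ge20,\qquad 20\le\xi\le e^{1.4\mu}/25 .$$
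At $\mu=20$, the upper end already exceeds $5\times10^{10}$.

**Linear and quadratic relations.** Every relation with $\xi\to\infty$ and $\xi=O(e^{c\mu})$ for some $c<2$ eventually lies in the gap of Theorem 4.1. This includes $\xi=5+2\mu$ and $\xi=a\mu^2$ from [7, Section 5.3].

Under SDAA with $\xi=a\mu^2$, an open-loop equilibrium can exist only if $T=O(\mu^{-2}\log\mu)$. To see this, note that (3.1)–(3.2) are inherited by shorter horizons, and apply (3.4) with horizon $\min\{T,1\}$. The short-horizon restriction in [7] therefore cannot be removed by better estimates.

**Closed-loop equilibria.** By Theorem 4.2, the mean of a proportional closed-loop equilibrium stays bounded along $\xi=a\mu^2$ unless $a=1$. It also stays bounded when $\xi=\infty$. Thus the divergence of the non-robust closed-loop mean, for which [7, (5.5)] reports numerical support, does not occur.

## 6 Conclusions

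In a Black–Scholes market with one risky asset and a fixed horizon, the open-loop game with SDAA has no equilibrium over an exponentially wide range of penalty weights when $\mu$ is large. Both ends of this range are identified up to factors $1+o(1)$.

Our results for CDAA and for closed-loop equilibria concern proportional pairs, and we do not know whether other equilibria exist in those two formulations. We have also not settled whether (4.5) suffices for divergence when $\xi<\mu^2$.

## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### Proof of Lemma 3.1

We work with an arbitrary admissible pair, since Proposition 3.3 needs this generality. Expectations are under $\mathbb Q=\mathbb Q^h$. With $\hat u=u/\rho$, we have $d\hat X=\hat u(g\,dt+dW)$.

Let $Y_t$, $N_t$ and $\Pi_t$ be the three conditional expectations on the left-hand sides in (2.2), and let $P_t=1-\mathbb E_t\int_t^Tq_1\,ds$. Then $J=\frac12\Pi-\frac12Y^2-\mu XY$. Martingale representation gives
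$$dY=Z^YdW,\qquad dN=q_1\hat X\,dt+Z^NdW,\qquad d\Pi=\Phi h^2dt+Z^\Pi dW .$$
The density of $\mathbb Q$ has all moments, so $\sup|X|\in L^3(\mathbb Q)$ and $u\in L^3(dt\otimes d\mathbb Q)$. Hence $\Phi$ lies in $L^{3/2}(dt\otimes d\mathbb Q)$. So do $Z^Y$, $Z^N$ and $Z^\Pi$, by the Burkholder–Davis–Gundy inequality.

*Perturbation of $u$.* The spike changes $\hat X_s$ by $vV_{s\wedge(t+\varepsilon)}$, where $V_s=\int_t^s\rho^{-1}(g\,dr+dW)$. The objective is quadratic in $v$, so it changes by exactly $va_\varepsilon+\frac12v^2b_\varepsilon$ for some $a_\varepsilon$ and $b_\varepsilon$. Expanding, and applying Itô's lemma to $NV$, we obtain
$$a_\varepsilon=\mathbb E_t\int_t^{t+\varepsilon}\rho_s^{-1}\big[Z^N_s-q_{2,s}\hat u_s+g_s(N_s-Y_t-\mu X_t)\big]ds,$$
$$b_\varepsilon=\mathbb E_t\big[P_{t+\varepsilon}V_{t+\varepsilon}^2\big]-\mathbb E_t\int_t^{t+\varepsilon}\rho_s^{-2}q_{2,s}\,ds+O(\varepsilon^2).$$
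Since $P$ is bounded and continuous and $\mathbb E V_{t+\varepsilon}^4=O(\varepsilon^2)$, we have $\varepsilon^{-1}\mathbb E_t[P_{t+\varepsilon}V^2_{t+\varepsilon}]\to P_t/\rho_t^2$ in $L^1$.

*Perturbation of $h$.* The spike leaves $X$ unchanged. It multiplies the density by $\zeta_{t+\varepsilon}$, where $\zeta_s=\exp(\eta(W_s-W_t)-\eta^2(s-t)/2)$. Hence $Y_t$ and $\Pi_t$ change, respectively, by
$$\eta\,\mathbb E_t\int_t^{t+\varepsilon}\zeta_sZ^Y_s\,ds\qquad\text{and}\qquad \mathbb E_t\int_t^{t+\varepsilon}\zeta_s\big[\eta Z^\Pi_s-\Phi_s(2h_s\eta+\eta^2)\big]ds .$$

*Passage to the limit.* Almost every $t$ is a Lebesgue point of each of the $L^{3/2}(\mathbb Q)$-valued functions $Z^Y$, $Z^N$, $Z^\Pi$, $q_2$, $q_2\hat u$, $g$, $gN$, $\Phi$ and $\Phi h$. Also, $\zeta_s\to1$ in $L^3$ as $s\downarrow t$. At such $t$, the difference quotients for $u$ and for $h$ converge in probability to
$$\frac v\rho\big[Z^N-q_2\hat u+g(N-Y-\mu X)\big]+\frac{v^2}{2\rho^2}(P-q_2)$$
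and
$$\eta\big[\tfrac12Z^\Pi-\Phi h-(Y+\mu X)Z^Y\big]-\tfrac12\Phi\eta^2,$$
respectively. Take rational constants $v$ and $\eta$, and pass to almost surely convergent subsequences. Every equilibrium then satisfies, $dt\otimes d\mathbb Q$-a.e.,
$$Z^N-q_2\hat u=g(Y-N+\mu X),\qquad \Phi h=\tfrac12Z^\Pi-(Y+\mu X)Z^Y,\qquad q_2\le P. \tag{A.1}$$
For a proportional pair, $X>0$, and (2.2) turns (A.1) into (3.1)–(3.2).

Conversely, let $(\alpha,h)$ be continuous and deterministic. By (2.2), the conditional expectations of the integrands above are continuous in $s$, and $P$ is deterministic. The two limits therefore hold almost surely for every $t$ and all $\mathcal F_t$-measurable $v$ and $\eta$. Under (3.1)–(3.2), they have the required signs. ∎

### Proof of Lemma 3.2

(1) By (2.1), $m>0$ and $n\le1$. Hence $\delta\ge\mu\rho>0$ and $S\le m$, and (3.1) gives $g\alpha=S\alpha^2/\delta$.

Put $P=1-\int_0^\tau q_1$ and $w=n-P/m$. Then $P\ge q_2\ge0$, $S=mw+P-q_2$, and
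$$w'=\frac{Pg\alpha}{m}=\frac{P\alpha^2}{\delta}\Big(w+\frac{P-q_2}{m}\Big),\qquad w(0)=0. \tag{A.2}$$
Thus $w$ is nonnegative and nondecreasing. It follows that $n\ge w\ge0$, $S\ge0$ and $g\alpha\ge0$. Moreover,
$$m'=g\alpha m\ge g\alpha S=\delta g^2\ge\mu\rho g^2,\qquad \alpha^2\ge\frac{\alpha^2S}{m}=\frac{\delta m'}{m^2}\ge I'. \tag{A.3}$$

(2) Since $m\ge1$,
$$(k-n)'=\alpha^2\Big(k-\frac{q_2}{m^2}\Big)+q_1\Big(\frac1m-\frac1{m^2}\Big)\ge\alpha^2(k-n)+\frac{\alpha^2S}{m}.$$
This first gives $k\ge n$. With (A.3), it then gives $(1+k-n)'\ge I'(1+k-n)$. Therefore $k\ge e^I-1+n\ge e^I-1$. The bound on $E$ follows because $\mu\rho m\le\mu m^2$.

(3) Suppose that $w$ vanishes on an initial interval. We may shorten the interval so that $P>0$ on it. Then (A.2) gives $\alpha=0$ a.e. there, and (3.1) gives $g=h=0$. This contradicts $B>0$.

So $w(\tau)>0$ for every $\tau>0$. Since $n\ge w$, $w$ is nondecreasing and $n(0)=1$, we get $\inf n>0$. Now
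$$|\alpha|=\frac{\delta|g|}{mn}\le\frac{(1+\mu)|g|}{n}$$
is bounded, and hence so are $m$ and $k$. By (3.3), $|\mathcal D|$ is bounded away from zero. Finally, $\mathcal D$ is continuous and $\mathcal D(0)=1+\mu^2/\xi>0$. ∎

### Proof of Proposition 3.3

Substitute (3.3) into (2.1). Let $[0,\tau^*)$ be the maximal interval on which the resulting ODE has a solution with $\mathcal D>0$, and let $(\alpha^*,h^*)$ be the corresponding controls. Write $\mathbf y^*$ for the vector $(m,mn,m^2k)$ along this solution.

Let $(h,u)$ be any equilibrium. Call $t_1\in[0,T]$ *good* if $T-t_1<\tau^*$ and
$$u=\alpha^*X,\qquad (h-h^*)X=0\qquad\text{a.e. on }[t_1,T]\times\Omega .$$
The time $T$ is good, and it suffices to prove that $0$ is good.

*Step 1: the infimum of the good times is good.* Under $\mathbb Q^{-B}$, the process $\hat X$ is a martingale with positive mean. So $\{X_{t_1}\neq0\}$ has positive probability for every $t_1$. If $t_1$ is good, then on this event $X$ does not vanish after $t_1$, and $h=h^*$.

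Consequently $|h^*|\le\|h\|_\infty$ on $[0,T-t_1]$, and (A.1) shows that $h^*$ satisfies (3.2) there. By Lemma 3.2(3), the ODE solution extends beyond $T-\inf\{t_1:t_1\text{ good}\}$. This proves the claim.

It remains to show that if $t_1>0$ is good, then so is $t_0=t_1-\varepsilon$ for small $\varepsilon$. The constants below do not depend on $\varepsilon$.

*Step 2: wealth has small relative oscillation on $[t_0,t_1]$.* Let $(m_1,M_1,K_1)$ be the value of $\mathbf y^*$ at time $t_1$. Lemma 3.2(3) gives $M_1>0$; if $t_1=T$, then $M_1=1$. Since $t_1$ is good, for $t\le t_1$ we have
$$\begin{aligned}
Y_t-m_1\hat X_t&=\mathbb E_t\int_t^{t_1}m_1g\hat u\,ds,\\
N_t-M_1\hat X_t&=\mathbb E_t\int_t^{t_1}(M_1g\hat u-q_1\hat X)\,ds,\\
\Pi_t&=\mathbb E_t\Big[K_1\hat X_{t_1}^2-\int_t^{t_1}q_1\hat X^2ds\Big].
\end{aligned} \tag{A.4}$$

For a stopping time $\sigma\in[t_0,t_1]$, put $\|f\|_\sigma^2=\mathbb E_\sigma\int_\sigma^{t_1}f^2ds$. The process $\mathbb E_t\int_t^{t_1}f\,ds$ has norm at most $\varepsilon\|f\|_\sigma$, and its martingale integrand has norm at most $\sqrt\varepsilon\|f\|_\sigma$.

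The second process in (A.4) has integrand $Z^N-M_1\hat u$. The first identity in (A.1) therefore gives
$$M_1\|\hat u\|_\sigma\le C\|\hat X\|_\sigma+C\sqrt\varepsilon\|\hat u\|_\sigma .$$
The wealth equation gives $\|\hat X\|_\sigma\le C\sqrt\varepsilon(|\hat X_\sigma|+\|\hat u\|_\sigma)$. For small $\varepsilon$, we conclude that $\|\hat u\|_\sigma\le C\sqrt\varepsilon|\hat X_\sigma|$. By Doob's inequality,
$$\mathbb E_\sigma\sup_{\sigma\le s\le t_1}|\hat X_s-\hat X_\sigma|^2\le C\varepsilon\hat X_\sigma^2. \tag{A.5}$$

On $\{X_{t_0}=0\}$, both $X$ and $u$ thus vanish on $[t_0,t_1]$. We now work on $\{X_{t_0}\ne0\}$. By (A.5), each successive halving of $|\hat X|$ by time $t_1$ has conditional probability at most $4C\varepsilon\le1/2$. Reaching zero requires infinitely many halvings, so almost surely $X$ does not vanish on $[t_0,t_1]$.

*Step 3: identification.* On $[t_0,t_1]$, define the random quantities
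$$\alpha=u/X,\qquad \mathbf y=(m,M,K)=(Y/\hat X,\ N/\hat X,\ \Pi/\hat X^2).$$
Let $\mathbf z=(z^m,z^M,z^K)$ be the martingale integrand of $\mathbf y$. By (A.4)–(A.5), $\mathbf y$ stays within $C\sqrt\varepsilon$ of $(m_1,M_1,K_1)$. Itô's lemma gives $d\mathbf y=-F\,dt+\mathbf z\,dW$, with
$$F=\big(g\alpha m+\alpha z^m,\quad g\alpha M+\alpha z^M-q_1,\quad (2g\alpha+\alpha^2)K+2\alpha z^K-q_1\big).$$
With $\delta=m-M+\mu\rho$ and $E=K-m^2-\mu\rho m$, the identities in (A.1) read
$$M\alpha+z^M=\delta(B+h),\qquad \xi\rho^2h=E\alpha+\tfrac12z^K-(m+\mu\rho)z^m .$$
This is a linear system for $(\alpha,h)$. Its determinant $\xi\rho^2M-\delta E$ equals $\xi\rho^2\mathcal D>0$ at time $t_1$, so it is bounded away from zero when $\varepsilon$ is small.

Hence $F=F(t,\mathbf y,\mathbf z)$ is a polynomial of degree at most two in $\mathbf z$, with coefficients smooth in $(t,\mathbf y)$. Moreover, $d\mathbf y^*=-F(t,\mathbf y^*,0)\,dt$. For $\Delta=\mathbf y-\mathbf y^*$, we get $|\Delta|\le C\sqrt\varepsilon$ and
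$$|F(t,\mathbf y,\mathbf z)-F(t,\mathbf y^*,0)|\le C(|\Delta|+|\mathbf z|+|\mathbf z|^2).$$
For small $\varepsilon$, the drift of $|\Delta|^2$ is therefore at least
$$|\mathbf z|^2-2C|\Delta|(|\Delta|+|\mathbf z|+|\mathbf z|^2)\ge-C_1|\Delta|^2$$
for some constant $C_1$. So $e^{C_1t}|\Delta_t|^2$ is a bounded nonnegative submartingale that vanishes at $t_1$. It follows that $\Delta=0$, $\mathbf z=0$ and $(\alpha,h)=(\alpha^*,h^*)$. Thus $t_0$ is good. ∎

### Proof of Theorem 3.4

By Proposition 3.3, the equilibrium is proportional in both cases. Lemma 3.2(1) and $e^{-AT}\le\rho\le1$ give
$$\mathcal R\ge1+\mu\int_0^T(B\rho+\rho h)^2,\qquad I(T)\ge\mathcal I .$$
Condition (3.2) says that $\|\rho h\|_{L^2}\le\xi^{-1/2}$ under SDAA, and that $\|\rho h\|_{L^\infty}\le\xi^{-1/2}$ under CDAA. The triangle inequality gives both lower bounds on $\mathcal R$.

Under SDAA, put $y=e^{I(T)}$ and suppose that $y\ge2\mu+4$. By (3.2), (3.3) and Lemma 3.2,
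$$\xi\ge\int_0^T\frac{E^2\alpha^2}{\rho^2}\ge\int_0^T(e^I-\mu-2)_+^2\,I'\ge\frac{(y-\mu-2)^3}{3y}\ge\frac{y^2}{24}. \tag{A.6}$$
This proves (3.4).

Under CDAA, we have $n=1$, $\delta=\mu\rho$ and $S\ge m-1$. At a.e. $\tau$ with $\alpha\ne0$, (3.1) gives
$$E=\xi\rho^2h\alpha,\qquad (m-1)|\alpha|\le\mu\rho|g|. \tag{A.7}$$
At these points,
$$(m-1)(e^I-\mu-2)\le(m-1)|E|\le\mu\xi\rho^3|h|(B+|h|)\le\mu(1+B\sqrt\xi).$$
Let $\tau$ tend to the essential supremum of $\{\alpha\ne0\}$, beyond which $m$ and $I$ are constant. This proves (3.5). If $\alpha=0$ a.e., then $\mathcal R=1$ and the inequality is trivial. ∎

### Proof of Theorem 4.1

Constants depend only on $\varepsilon$, $A$, $B$ and $T$. By Theorem 3.4, for large $\mu$,
$$\mathcal R\ge1+\varepsilon\quad\Longrightarrow\quad\xi\ge e^{c\mu}. \tag{A.8}$$

**Part (1).** The bounds on $\mathcal R$ follow from Theorem 3.4 and (A.8). Now let $\xi\le\underline\xi$. Under CDAA, the no-investment pair $(\alpha,h)=(0,-B)$ satisfies (3.1)–(3.2).

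Under SDAA, take $\mu^2\ge\underline\xi$ and consider the maximal solution of (2.1) and (3.3) with $\mathcal D>0$. Put $z=k-1$ and $\lambda=\mu^2/\xi$. Then
$$z'=\alpha^2\Big(k-\frac{E^2}{\xi\rho^2m^2}\Big)=\alpha^2(1-\lambda+\beta z),\qquad \beta=1+\frac{\lambda m}{\mu\rho}\Big(2-\frac{mz}{\mu\rho}\Big). \tag{A.9}$$
Since $\lambda\ge1$ and $z(0)=0$, we have $z\le0$. Hence $E<0$ and $\mathcal D>mn$.

By (3.3), $g=Bmn/\mathcal D$. So $-B<h<0$ as long as $n>0$. For $\tau\le T$, this implies (3.2), because $\xi\le\underline\xi$. Lemma 3.2(3) then keeps the solution bounded and keeps $n$ and $\mathcal D$ away from zero. The solution therefore exists on $[0,T]$ and satisfies (3.2). By Lemma 3.1, it is an equilibrium.

**Part (2).** Consider equilibria along a sequence $\mu\to\infty$ with $\xi\ge(1+\varepsilon)\underline\xi$. It suffices to show that $\liminf\xi/\Lambda^2\ge\Theta$.

Theorem 3.4 gives $\mathcal R\ge1+c\mu$, so $\xi\ge e^{c\mu}$ by (A.8). By (3.2), $\|h\|_{L^2}\le C\xi^{-1/2}$. Lemma 3.2(1) then yields
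$$m\ge m_0-C\mu\xi^{-1/2}.$$
Integration by parts gives
$$I=\mu\rho\Big(1-\frac1m\Big)+\mu A\int_0^\tau\rho\Big(1-\frac1m\Big),$$
and the same identity relates $I_0$ to $m_0$. Since $m,m_0\ge1$, we obtain $I\ge I_0-C\mu^2\xi^{-1/2}=I_0-o(1)$.

Fix $\tau_0\in(0,T)$. By Lemma 3.2(2), uniformly on $[\tau_0,T]$,
$$E\ge(1-o(1))\,m^2e^{I_0},\qquad m\ge(1-o(1))\,m_0 .$$

Under SDAA, (3.1) and $0\le S\le m$ give $|\alpha|\ge\mu\rho|g|/m$. We use the first inequality in (A.6), then (4.2) and $g\to B$ in $L^2$, to get
$$\xi\ge(1-o(1))\int_{\tau_0}^T\big(\mu m_0e^{I_0}\big)^2g^2=(1-o(1))\,\Lambda^2B^2\int_{\tau_0}^T(\psi/\ell)^2 .$$
Letting $\mu\to\infty$ and then $\tau_0\downarrow0$ proves the claim.

Under CDAA, $g\to B$ in $L^\infty$, so $\alpha\ne0$ a.e. by (3.1). By (3.2) and (A.7), a.e. on $[\tau_0,T]$,
$$\sqrt\xi\ge\xi\rho|h|=\frac{|E|}{\rho|\alpha|}\ge\frac{(m-1)E}{\mu\rho^2|g|}\ge(1-o(1))\,\Lambda\,\frac{\psi\ell}{B\rho^2}.$$
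Letting $\tau\uparrow T$ proves the claim.

**Part (3).** The estimates below are for large $\mu$, and they are uniform in $\tau\in[0,T]$ and $\xi\ge\bar\xi$.

*Step 1: the vector field.* Put $s=\mu/m_0$. This function is decreasing, with $c\le s\le\mu$ and $\alpha_0=B\rho s$. By (4.1),
$$m_0^2e^{I_0}\le e^\kappa\Lambda s^{\kappa-2}e^{-s}.$$
Consider the region
$$|m/m_0-1|\le\tfrac12,\qquad |n-1|\le\tfrac12,\qquad |ke^{-I_0}-1|\le\tfrac12. \tag{A.10}$$
In this region, $|\delta|\le C\mu$ and
$$|E|\le C(m_0^2e^{I_0}+\mu^2)\le C\Lambda s^{-3}.$$

Under SDAA, define $(\alpha,h)$ by (3.3), and note that $\mathcal D=mn+O(\mu/\Lambda)$. Under CDAA, $n\equiv1$. For $\alpha\neq0$, (3.1) is then equivalent to
$$h=\frac{E}{\xi\rho^2\alpha},\qquad m\alpha^2-B\mu\rho\,\alpha-\frac{E(E+\mu\rho)}{\xi\rho^2}=0 .$$
We choose the larger root,
$$\alpha=\frac{B\mu\rho}{2m}\Bigg(1+\sqrt{1+\frac{4mE(E+\mu\rho)}{\xi B^2\mu^2\rho^4}}\Bigg). \tag{A.11}$$
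The fraction under the root is $O(1/\mu)$. In both cases, (2.1) becomes an ODE that is smooth in a neighborhood of (A.10).

*Step 2: the solution stays in the region.* Along the solution, $n\le1$, so $\delta\ge\mu\rho$. As long as (A.10) holds, we therefore have in both cases
$$cs\le\alpha\le Cs,\qquad |h|\le\frac{C\Lambda}{\xi s^2}\le\frac{C}{\Lambda s^2},\qquad q_1+q_2\le\frac{C\Lambda^2}{\xi s^4}\le\frac{C}{s^4}. \tag{A.12}$$

Let $r=1/(\mu s^2)$. This function is increasing and is $O(1/\mu)$. Since $1/m\le2s/\mu$, both $1-n=\int_0^\tau q_1/m$ and $q_2/m$ are $O(r)$. Hence
$$S=m(1+O(r)),\qquad \delta=\mu\rho(1+O(r)),\qquad g=B(1+O(r)).$$
By (3.1), $\alpha m=B\mu\rho(1+O(r))$ and $m'=m_0'(1+O(r))$. Since $r$ is increasing, it follows that
$$m=m_0(1+O(r)),\qquad \alpha=\alpha_0(1+O(r)),\qquad \alpha^2=\alpha_0^2+O(1/\mu). \tag{A.13}$$

By (A.12), $(q_1+q_2\alpha^2)/m^2=O(\mu^{-2})$. The equation for $k$ then gives
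$$k=e^{\int_0^\tau\alpha^2}\big(1+O(\mu^{-2})\big)=e^{I_0}\big(1+O(1/\mu)\big).$$
Thus the solution never reaches the boundary of (A.10), and it exists on $[0,T]$. The stated asymptotics follow from (A.12), (A.13) and (2.3).

*Step 3: the second-order condition.* By Step 2 and (4.2), $E/\Lambda\to\psi$ and $\alpha\to B\rho/\ell$, locally uniformly on $(0,T]$. Near $\tau=0$, we use the bound $\xi q_i/\Lambda^2\le C(\ell+1/\mu)^4$ from (A.12). Under SDAA, we obtain
$$\frac{\xi}{\Lambda^2}\int_0^Tq_1=\int_0^T\Big(\frac{E\alpha}{\Lambda\rho}\Big)^2\longrightarrow\Theta .$$
Under CDAA, we obtain
$$\frac{\xi}{\Lambda^2}\sup q_2=\sup\Big(\frac{E}{\Lambda\rho\alpha}\Big)^2\longrightarrow\sup_{(0,T]}\Big(\frac{\psi\ell}{B\rho^2}\Big)^2=\Theta .$$
The last supremum is attained at $T$, because $\rho$ is nonincreasing and $d\log(\psi\ell)/d\ell=3/\ell+\rho/\ell^2>0$.

So (3.2) holds when $\xi\ge(1+\varepsilon)\bar\xi$ and $\mu$ is large. By Lemma 3.1, the pair is an equilibrium.

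*Step 4: uniqueness.* Under SDAA, this is Proposition 3.3. Under CDAA, (3.2) shows that any proportional equilibrium has $|h|<B/2$. Then (3.1) and $0\le S\le m$ give $\alpha>B\mu\rho/(2m)$, so $\alpha$ is the root (A.11). Uniqueness for the ODE completes the proof. ∎

### Proof of Theorem 4.2

Put $\lambda=\mu^2/\xi\in[0,\infty)$, $z=k-1$ and $x=1-1/m$. From (4.3),
$$z'=\alpha^2(1-\lambda+\beta z),\qquad k\alpha^2=bx',\qquad p=\lambda\Big(\frac{b}{\mu\rho}\Big)^2, \tag{A.14}$$
with $\beta$ as in (A.9). Since $\alpha(0)\ne0$, the function $z$ has the sign of $1-\lambda$ for $\tau>0$.

*Step 1: the initial layer.* Fix $L>1$, and suppose that $\lambda\le2$ and $\lambda\ne1$. In this step, $\mu$ is large and constants may depend on $L$. Let $\sigma$ be the first time at which $|z|=1/2$ or $m=L$, capped at $T$.

On $[0,\sigma]$, we have $b=\mu\rho+O(1)$ and $p\le3$, so $m'\ge c\mu$. Therefore $\sigma=O(1/\mu)$, and in particular $\sigma<T$. It follows that $b=\mu+O(1)$ and $\beta=1+O(1/\mu)$ on $[0,\sigma]$.

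For $\omega=|1-\lambda|+|z|$, (A.14) now gives $\omega'=\alpha^2\omega(1+O(1/\mu))$, and hence
$$(1+z)\frac{\omega'}{\omega}=(\mu+O(1))\,x' .$$
We integrate and use $\big|\int_0^\sigma z\omega'/\omega\big|\le\int_0^\sigma\omega'\le1/2$. This yields
$$\mu\Big(1-\frac1{m(\sigma)}\Big)=\log\Big(1+\frac{|z(\sigma)|}{|1-\lambda|}\Big)+O(1). \tag{A.15}$$

*Step 2: proof of (1).* Suppose that (4.5) fails. We have $|1-\lambda|\ge\min\{1/2,\ |\xi-\mu^2|/(2\mu^2)\}$. So there are $\gamma\in(0,1)$ and a subsequence along which $|1-\lambda|\ge e^{-\gamma\mu}$.

Choose $L$ with $1-1/L>\gamma$. If $\lambda\le2$ and $\mu$ is large, (A.15) gives $m(\sigma)<L$, and hence $|z(\sigma)|=1/2$. If $\lambda>2$, set $\sigma=0$. We show that $m(T)$ is bounded along the subsequence.

*Case $\lambda>1$.* Here $z\le0$, $b\ge\mu\rho$ and $p\ge\lambda$, so $k$ decreases. After $\sigma$, we have $p\ge2k$. While $k>0$, it follows that
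$$-k'=\alpha^2(p-k)\ge k\alpha^2=bx'\ge\mu e^{-AT}x' .$$
Once $k\le0$, $m$ is nonincreasing by (4.3). Thus $x(T)\le1-1/L+e^{AT}/\mu$, and $m(T)\le2L$ for large $\mu$.

*Case $\lambda<1$.* Here $z\ge0$. Both $m'$ and $k'$ contain the factor $b$, so $b'=-A\mu\rho+\chi b$ for a continuous function $\chi$. Hence $\{b>0\}$ is an initial interval, and $m$ is nonincreasing after it.

This interval contains $\sigma$. On it, $p\le\lambda<1$, so $k$ increases. After $\sigma$, we therefore have $k\ge3/2$ and $(k-p)/k\ge1/3$. By (A.14),
$$(mz)'=\frac{m'}{m}\Big(mz+b\,\frac{k-p}{k}\Big)\ge\frac{m'}{3m}(mz+b)=\frac{\mu\rho}{3}\,\frac{m'}{m}.$$
Since $0\le mz<\mu$ while $b>0$, integration gives $m(T)\le L\exp(3e^{AT})$.

In both cases, $\mathcal R=m(T)$ is bounded along the subsequence. This contradicts $\mathcal R\to\infty$.

*Step 3: proof of (2).* Let $\lambda\le1$. The local solution of (4.3) has $k\ge1$, and therefore
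$$-B^2m\le m'\le B^2\mu,\qquad |\alpha|\le B(1+\mu/m),\qquad k'\le\alpha^2k .$$
For fixed $\mu$, these bounds keep the solution in a compact subset of $\{m>0,\ k+p>0\}$. Hence it exists on $[0,T]$ and is unique.

Now assume (4.5), and fix $L>1$. If $\lambda=1$, then (4.4) gives $m(T)\ge L$ for large $\mu$. If $\lambda<1$, then (4.5) gives $|1-\lambda|\le e^{-(1-o(1))\mu}$. Since $m(\sigma)\le L$, (A.15) rules out $|z(\sigma)|=1/2$ for large $\mu$. Hence $m(\sigma)=L$, and $m'\ge-B^2m$ gives $m(T)\ge Le^{-B^2T}$. As $L$ is arbitrary, $\mathcal R\to\infty$.

Finally, $0<g\le B$, so
$$\log\mathcal R=\int_0^Tg\alpha\le B\Big(T\int_0^T\alpha^2\Big)^{1/2}.$$
Thus $\int_0^T\alpha^2\to\infty$, and the variance diverges by (2.3). ∎
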